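# On Reducing Conditional Effects and Disjunctive Preconditions to Basic STRIPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional effects and preconditions in conjunctive normal form (CNF) are regarded as proper extensions of STRIPS, because no compilation scheme removes them with linear plan growth. Such a scheme translates the operators without seeing the initial state or the goal. We show that polynomial-time reductions that read the whole instance can do much better. Every propositional instance with a complete initial state and with conjunctions of literals as effect conditions reduces to a basic STRIPS instance such that plans correspond one-to-one and extra steps are needed only for atoms that actually change. Plan length is preserved exactly if the number of conditional changes per step is bounded and, in addition, either the length of the conditions or the number of unconditional effects is bounded. If W[2] ≠ W[3], no other combination of these three bounds suffices. In particular, Bäckström's conjecture that CNF preconditions add expressive power fails for length-preserving reductions when clauses or effect lists have bounded length, and it holds in general unless W[2] = W[3]. We also show that, without conditional effects, unbounded effect lists are worth exactly one level of connectives in the preconditions.

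## 1. Introduction

A planning system for basic STRIPS can handle a richer language if the additional features are translated away. For conditional effects there are two standard methods. Gazen and Knoblock (1997) introduce an operator for each combination of effects, which preserves plan length but takes exponential space. Nebel (2000) evaluates the effects one after the other, which takes polynomial space but spends a plan step on every conditional effect, whether it fires or not. Gerevini, Percassi, and Scala (2024) have refined the second approach.

Nebel (2000) also proved that no *compilation scheme* achieves polynomial size and linear plan growth together. This result is commonly taken to mean that one has to choose between the two evils (see, e.g., Hoffmann et al., 2006). A similar theorem holds for CNF preconditions (Nebel, 1999), and it has been regarded as confirming Bäckström's (1995) conjecture that such preconditions add to the expressive power of STRIPS.

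These theorems concern a restricted kind of translation, however. A compilation scheme may use unlimited time, but it must produce its operators *without looking at the initial state or the goal*. The preprocessor of a planning system is in the opposite position: it sees the entire instance and has limited time. Bäckström's own measure of expressiveness, polynomial-time reductions that preserve plan length, is of this second kind. Nebel justified his restriction by observing that the known translations all obey it, and he noted that negative results in Bäckström's setting seem hard to obtain. This leaves open whether an efficient algorithm can turn an instance with conditional effects into a STRIPS instance with equally short plans.

We show that it can do so in many cases in which no compilation scheme exists. Our main result (Theorem 6) applies to every instance with a complete initial state and conjunctions of literals as effect conditions. For each constant $d$, it yields in polynomial time a basic STRIPS instance whose plans correspond one-to-one to the original ones. A step that changes $c$ atoms becomes $\max(1,\lceil c/d\rceil)$ steps. The number of effects and clauses that have to be *tested* does not enter this bound, and there are no extra steps at the beginning or the end of the plan. If the conditions have bounded length, then unconditional changes are free as well, and so are the changes made by the copying operator on which Nebel's lower bound is based.

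We also determine how far such results can go. Consider constant bounds on the length of conditions, on the number of unconditional effects of an operator, and on the number of conditional changes in a step. Plan length can be preserved exactly if the third bound and one of the first two are imposed. In all other cases, unless W[2] = W[3], the new plan length cannot be bounded by any computable function of the old one (Corollary 13). For formalisms without conditional effects, we obtain a chain of equivalences in which unbounded effect lists are traded for one level of connectives (Theorem 10).

The closest earlier result is the theorem of Bäckström, Jonsson, Ordyniak, and Szeider (2015) that STRIPS planning, parameterized by plan length, is W[2]-complete in general and W[1]-complete for bounded effect lists. Their reductions depend on a given length bound. Ours have to work for all plan lengths at once, including exponential ones, and have to preserve each of them.

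Several of our ingredients come from elsewhere. Describing a state by the last operators that affected each atom is familiar from propositional encodings of plans (Kautz, McAllester, & Selman, 1996). Lemma 2 adapts bit-parallel string matching (Baeza-Yates & Gonnet, 1992). The "leases" of Section 5 combine prophecy variables (Abadi & Lamport, 1991) with the description of a set by its gaps, as used by Downey and Fellows (1995).

Sections 2 and 3 define the formalisms and the notions of translation. Section 4 shows that basic STRIPS can enforce polynomially many forbidden patterns at no cost in plan length. Section 5 uses this to construct the reductions, and Section 6 establishes their limits. Section 7 discusses the results.

## 2. Propositional Planning Formalisms

We use Nebel's (2000) formalisms with complete state specifications and then introduce some numerical restrictions.

### 2.1 Instances and Plans

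Let $\Sigma$ be a finite set of atoms. A **state** is a truth assignment to $\Sigma$, also viewed as a set of literals. An **operator** has a name, a precondition, and a list of **rules** $\Gamma\Rightarrow l$. The **condition** $\Gamma$ is a formula, and the **head** $l$ is a literal or $\bot$. We identify a set of literals with its conjunction. A rule whose condition is the empty set is an **unconditional effect**.

A rule **fires** in a state $s$ if $s\models\Gamma$. An operator is **applicable** in $s$ if $s$ satisfies its precondition and the heads of its firing rules are jointly consistent. Applying it makes these heads true and leaves the other atoms unchanged.

An **instance** $\Pi=\langle\Sigma,\mathbf O,\mathbf I,\mathbf G\rangle$ consists of the atoms, the operators, an initial state, and a set of goal literals. Its **domain structure** is $\langle\Sigma,\mathbf O\rangle$. A **plan** is a sequence of operators that are successively applicable from $\mathbf I$ and lead to a state satisfying $\mathbf G$. When convenient, we take $\Sigma=\{1,\ldots,n\}$ with $n\ge2$.

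### 2.2 A Family of Restrictions

The general formalism is called $\mathcal S_{\mathcal{BC}}$. In $\mathcal S_{\mathcal{LC}}$, preconditions and conditions are sets of literals. In **basic STRIPS**, denoted by $\mathcal S$, all effects are unconditional, and preconditions and goals are sets of atoms.

A clause $l_1\vee\dots\vee l_j$ in a precondition has the same meaning as the rule $\{\neg l_1,\ldots,\neg l_j\}\Rightarrow\bot$. Hence $\mathcal S_{\mathcal{LC}}$ includes CNF preconditions, and we assume that all preconditions of $\mathcal S_{\mathcal{LC}}$-operators are written as rules.

For $k,e,d\in\mathbb N\cup\{\infty\}$, let $\mathcal C(k,e,d)$ be the class of $\mathcal S_{\mathcal{LC}}$-instances in which

- every condition has at most $k$ literals,
- every operator has at most $e$ unconditional effects, and
- every step of every plan makes at most $d$ **conditional changes**, i.e., changes the value of at most $d$ atoms on which its operator has no unconditional effect.

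The last item restricts neither the number of rules nor the number of rules that fire. It is a semantic condition, but our algorithms never have to test it.

A formula is **$q$-normalized** if it consists of $q$ alternating levels of conjunctions and disjunctions over literals, with a conjunction at the top. Thus the 2-normalized formulae are those in CNF. Let $\mathcal N_q$ be the class of instances with $q$-normalized preconditions and only unconditional effects. Let $\mathcal N_q^e$ be its subclass with at most $e$ effects per operator.

**Example 1** *A plant has $m$ sites with two generators each. The atoms $x_i$ and $y_i$ say that the generators of site $i$ are running. The operator* start *has the precondition $\bigwedge_{i\le m}(x_i\vee y_i)$ and the single effect $g$. Let $\Xi_m$ be the domain structure with this one operator. All its instances belong to $\mathcal N_2^1$ and to $\mathcal C(2,1,0)$.*

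## 3. Compilability and Reducibility

### 3.1 Compilation Schemes

A **compilation scheme** (Nebel, 2000) maps each domain structure to a target domain structure of polynomial size. The target initial state is the union of a set of literals determined by the domain structure and of one set of literals for each literal of $\mathbf I$. The goal is translated in a similar way, independently of $\mathbf I$. The target instance must be solvable iff the source instance is. The scheme has **linear plan growth** if, whenever the source has a plan of length $T$, the target has one of length $O(T+1)$.

Even Example 1 is out of reach for such schemes. The following is a version of Nebel's (1999) result on CNF preconditions. We include a proof because we need it for this particular class.

**Proposition 1** *There is no compilation scheme from $\mathcal C(2,1,0)$ to $\mathcal S$ with linear plan growth.*

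**Proof.** Apply a scheme to $\Xi_m$. Every translated initial state is complete. It is also consistent, since the source instance with the empty goal is solvable.

Suppose the initial value of a target atom $z$ depends on $\mathbf I$. Then both $z$ and $\neg z$ are produced by source literals. By consistency, any literal producing $z$ is complementary to any literal producing $\neg z$. So the value of $z$ depends on only one source atom.

For $X\subseteq\{1,\ldots,m\}$, let the true atoms of $\mathbf I_X$ be the $x_i$ with $i\in X$ and the $y_i$ with $i\notin X$. With goal $g$, each of these instances has a one-step plan. Suppose one target plan works for both $X$ and $Y$, where $i\in X\setminus Y$. Let $\mathbf I^*$ result from $\mathbf I_X$ by making $x_i$ false.

The initial states from which a fixed STRIPS plan succeeds are described by a conjunction of literals. Every source atom has in $\mathbf I^*$ its value from $\mathbf I_X$ or from $\mathbf I_Y$, so the translation of $\mathbf I^*$ satisfies this conjunction. But the source instance with initial state $\mathbf I^*$ is unsolvable. Hence $2^m$ different target plans are needed, whereas there are only polynomially many of constant length. ■

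### 3.2 Reductions between Instances

Following Bäckström's (1995) approach, we now consider polynomial-time functions $F$ on entire instances. We use a strong notion for positive results and a weak one for negative results.

- $F$ is an **exact reduction** if there is a length-preserving bijection between the plans of $\Pi$ and those of $F(\Pi)$ that can be computed in polynomial time in both directions.
- $F$ is a **weak reduction** if $F(\Pi)$ is solvable iff $\Pi$ is, and there is a computable function $\gamma$ such that $F(\Pi)$ has a plan of length at most $\gamma(T)$ whenever $\Pi$ has a plan of length $T$.

Every exact reduction is a weak one. Our statements about Bäckström's conjecture refer to these two notions. We do not require that other attributes of plans, such as the absence of redundant steps, be preserved.

## 4. Basic STRIPS and Forbidden Patterns

A STRIPS operator can set and test a large number of atoms in one step. We use this ability to watch, in parallel, for many ways in which the recent history of a plan could be wrong.

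### 4.1 Pattern Systems

Let $A$ be a finite alphabet, and let $\bar A=A\cup\{\triangleright,\triangleleft\}$. We extend a word $w=w_1\ldots w_T\in A^*$ by setting $w_t=\triangleright$ for $t\le0$ and $w_t=\triangleleft$ for $t>T$.

A **pattern** of length $M$ is a tuple $B=(B_1,\ldots,B_M)$ of subsets of $\bar A$. It **occurs ending at** position $t$ if $w_{t-M+i}\in B_i$ for all $i$. A **pattern system** consists of $A$ and a list of patterns, all given explicitly. Its **language** is the set of words in which none of the patterns occurs. By prefixing copies of $\bar A$, we can give all patterns a common length $M\ge2$.

**Lemma 2** *From a pattern system one can construct in polynomial time a basic STRIPS instance whose plans are in length-preserving bijection with the words of the language. The bijection is polynomial-time computable in both directions.*

**Proof.** If some pattern matches $\triangleright^M$ or $\triangleleft^M$, the language is empty and we output an unsolvable instance. Otherwise we use a goal atom $g$, clock atoms $c_\tau$, and atoms $x_{B,\tau}$ for each pattern $B$. The index $\tau$ is taken modulo $M$.

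We maintain the following invariant. After $t$ letters have been read, $c_t$ is the only true clock atom, and for $1\le\delta\le M$,

$$x_{B,t+\delta}\text{ is true}\quad\text{iff}\quad w_{t+\delta-M+i}\notin B_i\text{ for some }i\le M-\delta. \tag{1}$$

In words, $x_{B,t+\delta}$ says that an occurrence of $B$ ending at $t+\delta$ has already been ruled out. For $t=0$, this defines the initial values. The atom $g$ is initially true iff the empty word is in the language.

For each $a\in A$ and each $\tau$ there are two operators. The operator $\mathit{read}(a,\tau)$ is given by

$$\begin{aligned}
\mathit{pre}&=\{c_\tau\}\cup\{x_{B,\tau+1}\mid a\in B_M\},\\
\mathit{post}&=\{\neg g,\neg c_\tau,c_{\tau+1}\}\cup\{\neg x_{B,\tau+1}\mid B\text{ a pattern}\}\\
&\qquad\cup\{x_{B,\tau+\delta}\mid 2\le\delta\le M,\ a\notin B_{M-\delta+1}\}.
\end{aligned}$$

The operator $\mathit{last}(a,\tau)$ has the effects $g$ and $\neg c_\tau$. Its precondition consists of $c_\tau$ and all $x_{B,\tau+\delta}$ with $1\le\delta\le M$ such that $a\in B_{M-\delta+1}$ and $\triangleleft\in B_i$ for all $i>M-\delta+1$.

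In an occurrence ending at $t+\delta$, position $t+1$ has index $M-\delta+1$. Therefore $\mathit{read}(a,t)$ preserves the invariant, and it is applicable iff no pattern occurs ending at $t+1$ when $w_{t+1}=a$. Likewise, $\mathit{last}(a,t)$ is applicable iff no pattern occurs in the word $w_1\ldots w_ta$ ending at one of the positions $t+1,\ldots,t+M$. Occurrences ending before position 1 or after position $t+M$ were excluded at the outset.

No operator is applicable after a *last* operator, and every *read* operator deletes $g$. So a nonempty plan consists of *read* operators followed by one *last* operator, and its clock indices are forced. Mapping a plan to the word it spells is the required bijection. ■

### 4.2 Describing Patterns

A **box** is a statement about a word $w$ and a position $t$ of the form

$$\bigwedge_{-R\le i\le R}w_{t+i}\in B_i.$$

Forbidding a box at all positions is the same as forbidding a pattern. We call a statement **simple** if an equivalent disjunction of boxes can be written down in time polynomial in the size of the planning instance under consideration.

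The conjunction of two boxes is a box, and the negation of a box is a disjunction of $2R+1$ boxes. Consequently, the following are simple:

- a disjunction of polynomially many simple statements,
- a conjunction of constantly many simple statements,
- a Boolean combination of constantly many boxes, and
- a simple statement shifted by a polynomial offset.

We will nest these constructions only to constant depth. Note that the negation of a simple statement need not be simple.

## 5. Reductions That Pay Only for Changes

We now encode the plans of an $\mathcal S_{\mathcal{LC}}$-instance as words, in such a way that every possible defect of an encoding is a simple statement. Lemma 2 then yields the STRIPS instance. Throughout, $k,h\ge0$ and $d\ge1$ are constants.

### 5.1 Free and Charged Changes

A **$(k,h)$-ranking** is a function $\rho\colon\Sigma\to\{0,\ldots,h\}$ such that every condition contains at most $k$ literals whose atoms have positive rank. The function $\rho\equiv0$ is a ranking for every instance. If all conditions have at most $k$ literals, then so is $\rho\equiv1$.

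An operator $o$ **assigns** the atom $p$ if $\rho(p)>0$ and there is a set $Q$ of at most $k$ atoms, all of rank less than $\rho(p)$, with the following property. For every truth assignment to $Q$, some rule of $o$ has head $p$ or $\neg p$ and a condition over $Q$ that is satisfied by this assignment.

This property can be tested in polynomial time. When it holds, we fix one such set $Q$ and one such rule for each truth assignment to $Q$. In any state, the head of the corresponding rule is called the **assigned literal**. An unconditional effect on an atom of positive rank is an assignment with $Q=\emptyset$.

When $o$ is applied, an atom is **charged** if its value changes and $o$ does not assign it. Only charged atoms will cause additional plan steps.

**Example 2** *The proof of Nebel's (2000) Theorem 11 uses an operator with the rules $p_i\Rightarrow p_i^\#$ and $\neg p_i\Rightarrow\neg p_i^\#$ for all $i$. Give the atoms $p_i^\#$ rank 2 and all others rank 1. Then this operator assigns every $p_i^\#$. No atom is ever charged, even if arbitrary STRIPS operators are added to the domain.*

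### 5.2 Encoding Plans as Words

Two difficulties have to be overcome. First, a pattern sees only polynomially many steps, while an atom may stay unchanged for exponentially many. Each letter therefore repeats the value of one atom, in cyclic order.

Second, the statement that a long conjunction holds must be simple. For this purpose, letters will announce how long certain literals are going to remain true. A conjunction then holds iff no current announcement contradicts it, and this is a single box.

A **lease** is a pair $(J,j)$, where $J$ is a nonempty interval of $\Sigma=\{1,\ldots,n\}$ and $1\le j\le n$. A letter of our alphabet $A$ consists of

- an atom $r$ and a truth value $v$,
- an operator $o$ and a flag saying whether the letter is **opening**,
- a list of at most $d$ rules of $o$, whose heads are literals on strictly increasing atoms, none of them assigned by $o$, and
- a set of at most $3(d+1)$ leases.

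The alphabet has polynomial size. A letter **touches** the atom $r$ and the atoms in the heads of its listed rules. It touches an interval if it touches one of its members. By convention, $\triangleright$ touches nothing and $\triangleleft$ touches everything.

Every word $w_1\ldots w_T$ defines **recorded states** $\sigma_0=\mathbf I,\sigma_1,\ldots,\sigma_T$. To obtain $\sigma_t$ from $\sigma_{t-1}$, the letter $w_t$ performs the following **writes** in order:

1. It sets $r$ to $v$.
2. If it is opening, it makes true the literals that $o$ assigns in $\sigma_{t-1}$.
3. It makes the heads of its listed rules true.

We regard $\triangleright$ as writing all of $\mathbf I$. A word is **valid** if it satisfies the following five requirements.

**(V1) Format.** The letter $w_t$ has $r\equiv t\pmod n$. The first letter is opening. A letter that is not opening has the same operator as its predecessor and a nonempty list. Its predecessor lists exactly $d$ rules, all with head atoms smaller than those in its own list.

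Under (V1), the word divides into **groups**, each consisting of an opening letter and the non-opening letters that follow it. A group has at most $n$ letters. Moreover, any $n$ consecutive letters from $A$ together touch every atom.

**(V2) Repetition.** In $w_t$, the value $v$ is the value of $r$ in $\sigma_{t-1}$.

**(V3) Leases.** Call an interval $J$ a **piece at $t$** if either

- $J=\{p\}$ for an atom $p$ touched by $w_t$, or
- $J$ is a maximal interval touched by none of $w_1,\ldots,w_t$, and $w_t$ touches an atom adjacent to $J$.

The leases of $w_t$ are exactly the pairs $(J,j)$ such that $J$ is a piece at $t$ and $j\ge1$ is least with $w_{t+j}$ touching $J$.

There are at most $d+1$ pieces of the first kind and $2(d+1)$ of the second, and (V1) ensures $j\le n$. So the required leases fit into a letter.

**(V4) Transitions.** For every group, occupying positions $u+1,\ldots,t$ and having operator $o$:

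- (a) if a rule $\Gamma\Rightarrow l$ of $o$ fires in $\sigma_u$, then $\sigma_t\models l$;
- (b) if $\Gamma\Rightarrow l$ is listed in the group, then $\sigma_u\models\neg l$, and this rule is the first rule of $o$ with head $l$ that fires in $\sigma_u$.

**(V5) Goal.** $\sigma_T\models\mathbf G$.

**Example 3** *Let $n=6$ and $T=3$, and let the three letters touch $\{1,4\}$, $\{2\}$, and $\{3,6\}$. The leases of $w_1$ are $(\{1\},3)$, $(\{4\},3)$, $(\{2,3\},1)$, and $(\{5,6\},2)$. The third of these expires when $w_2$ touches atom 2. It is replaced by the leases $(\{2\},2)$ and $(\{3\},1)$ of $w_2$.*

**Lemma 3** *Mapping a valid word to the operators of its groups is a bijection between the valid words and the plans of $\Pi$. A step with $c$ charged atoms corresponds to a group of $\max(1,\lceil c/d\rceil)$ letters.*

**Proof.** Consider a group of a valid word, with $u,t,o$ as in (V4). By (a), the heads of all rules firing in $\sigma_u$ hold in $\sigma_t$. They are therefore consistent, and $o$ is applicable in $\sigma_u$.

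By (V2), the first write of a letter changes nothing. Every other write in the group makes the head of a rule true that fires in $\sigma_u$, by the definition of assignments and by (b). Hence $\sigma_t$ is the result of applying $o$ in $\sigma_u$. Together with (V5), this shows that the operators of the groups form a plan.

By (b), every listed head atom is charged. Conversely, a charged atom can change only by being listed. So the plan determines the listed rules: they are the first firing rules for the new literals on the charged atoms. By (V1), they appear in increasing order, $d$ to a letter except possibly in the last letter of the group. This gives the stated group length. The remaining components are determined by (V1), (V2), and (V3), so the mapping is injective.

Given any plan, fill in the components in the way just described. By induction, the recorded states at the ends of the groups are the states visited by the plan. Hence (V4) and (V5) hold, and the mapping is surjective. ■

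### 5.3 Reading States from Words

In the next two lemmas, $t$ ranges over $0,\ldots,T$. A statement is *simple on* a set of words if it agrees with a simple statement on those words.

**Lemma 4** *For every literal $l$, the statement $\sigma_t\models l$ is simple on the words satisfying (V1).*

**Proof.** Let $p$ be the atom of $l$. We use induction on $\rho(p)$. One of the letters $w_{t-n+1},\ldots,w_t$ writes $p$, because these letters either include $\triangleright$ or together touch every atom. Therefore $\sigma_t\models l$ iff, for some $0\le i<n$,

- none of $w_{t-i+1},\ldots,w_t$ writes $p$, and
- $w_{t-i}$ writes $p$, and its last write to $p$ makes $l$ true.

Whether a letter writes $p$ depends on that letter alone, so the first item is a box.

For the second item there are two cases. Unless $w_{t-i}$ is an opening letter whose operator assigns $p$, the letter itself determines the value written, and we obtain a box. This is the only case if $\rho(p)=0$.

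For the other case, take the disjunction over all operators $o$ assigning $p$ and all truth assignments $\alpha$ to the associated set $Q$ for which $l$ is the assigned literal. The disjunct says that $w_{t-i}$ is an opening letter with operator $o$ and that $\sigma_{t-i-1}\models\alpha$. It is the conjunction of a box and at most $k$ statements about literals of smaller rank. These are simple by induction, and the induction has constant depth. ■

**Lemma 5** *Let $\Gamma$ be a set of literals, at most $k$ of which have positive rank. Then $\sigma_t\models\Gamma$ is simple on the words satisfying (V1) and (V3). If all literals of $\Gamma$ have rank 0, it is equivalent on these words to a single box on the positions $t-n+1,\ldots,t$.*

**Proof.** Let a letter contain the lease $(J,j)$, and let $p\in J$ have rank 0. We say that the letter **promises** a literal on $p$ **for $j$ steps**. This literal is the one the letter writes last if it touches $p$, and the one in $\mathbf I$ otherwise. We also let $\triangleright$ promise the rank 0 literals of $\mathbf I$ for one step. The promises of a letter depend on that letter alone.

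We claim that for every literal $l$ of rank 0,

$$\sigma_t\models l\quad\text{iff}\quad\text{for some }0\le i<n,\ w_{t-i}\text{ promises }l\text{ for more than }i\text{ steps}. \tag{2}$$

For $t=0$ this is immediate. Let $t\ge1$, so that no promise of $\triangleright$ is long enough. The atom $p$ of $l$ is never assigned, so it can change only when it is touched.

Suppose the right-hand side holds. By (V3), either $w_{t-i}$ touches $p$, or none of $w_1,\ldots,w_{t-i}$ does. In both cases $\sigma_{t-i}\models l$. Again by (V3), none of the next $i$ letters touches $p$. Hence $\sigma_t\models l$.

For the converse, it suffices to find a sufficiently long promise of *some* literal on $p$, since we have just shown that such a promise is true.

- If one of $w_1,\ldots,w_t$ touches $p$, let $w_u$ be the last one. Then $t-u<n$, and the lease of $w_u$ for $\{p\}$ lasts more than $t-u$ steps.
- Otherwise $t<n$. Let $J$ be the maximal interval containing $p$ that is touched by none of $w_1,\ldots,w_t$. Since $w_1$ touches an atom, $J$ has at least one adjacent atom. By maximality, all its adjacent atoms have been touched. Let $u\le t$ be the last position at which one of them is touched. Then $J$ is a piece at $u$, and its lease lasts more than $t-u$ steps.

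This proves (2). It follows that the rank 0 literals of $\Gamma$ all hold in $\sigma_t$ iff, for every $0\le i<n$, the letter $w_{t-i}$ does not promise the complement of one of them for more than $i$ steps. This is a box. The at most $k$ remaining literals are handled by Lemma 4. ■

### 5.4 The Reduction

We can now prove the main result.

**Theorem 6** *Fix $k,h\ge0$ and $d\ge1$. Given an $\mathcal S_{\mathcal{LC}}$-instance $\Pi$ and a $(k,h)$-ranking, one can construct in polynomial time a basic STRIPS instance whose plans are in bijection with those of $\Pi$. A plan whose steps have $c_1,\ldots,c_T$ charged atoms corresponds to a plan of length*

$$\sum_{i=1}^{T}\max\bigl(1,\lceil c_i/d\rceil\bigr).$$

*The bijection is polynomial-time computable in both directions.*

**Proof.** We show that the violation of each requirement is expressed by a simple statement holding at some position, on the words that satisfy the preceding requirements.

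*(V1).* A violation is visible in two adjacent letters.

*(V2).* A violation means that, for some $r$ and $v$, the letter $w_t\in A$ has these components and $r$ has the opposite value in $\sigma_{t-1}$. This is simple by Lemma 4.

*(V3).* Let $U(J,a,b)$ be the box saying that none of $w_{t+a},\ldots,w_{t+b}$ touches $J$. Under (V1), and for $1\le t\le T$, the interval $J$ is untouched by $w_1,\ldots,w_t$ iff $U(J,1-n,0)$ holds. Indeed, for $t<n$ this window contains all these letters, and for $t\ge n$ both statements are false.

The lease $(J,j)$ is thus required at $t$ iff $U(J,1,j-1)\wedge\neg U(J,j,j)$ holds together with one of the following:

- $|J|=1$ and $\neg U(J,0,0)$;
- $U(J,1-n,0)$, every atom $p$ adjacent to $J$ satisfies $\neg U(\{p\},1-n,0)$, and some such atom satisfies $\neg U(\{p\},0,0)$.

An interval has at most two adjacent atoms. Hence "$w_t\in A$, and $(J,j)$ is required but absent, or present but not required" is a Boolean combination of constantly many boxes. We take the disjunction over all leases.

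*(V4).* For each operator $o$ and each $1\le j\le n$, a box expresses that the positions $u+1,\ldots,u+j$ form a group with operator $o$. We conjoin it with each of the following defects:

- $\sigma_u\models\Gamma$ for a rule $\Gamma\Rightarrow\bot$ of $o$;
- $\sigma_u\models\Gamma$ and $\sigma_{u+j}\models\neg l$ for a rule $\Gamma\Rightarrow l$ of $o$ with a literal head;
- a given letter of the group lists $\Gamma\Rightarrow l$, and $\sigma_u$ satisfies $l$, or the complement of a literal of $\Gamma$, or the condition of an earlier rule of $o$ with head $l$.

These are exactly the violations of (a) and (b). They are simple by Lemmas 4 and 5.

*(V5).* A violation means that $w_t\ne\triangleleft$, $w_{t+1}=\triangleleft$, and $\sigma_t\models\neg l$ for some $l\in\mathbf G$. This is simple by Lemma 4.

Now forbid all the boxes obtained in this way. On a valid word all the descriptions are accurate, so none of the boxes occurs. On an invalid word, the description of the first violated requirement is accurate, so one of them occurs. We have constructed in polynomial time a pattern system whose language is the set of valid words.

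The theorem follows from Lemmas 2 and 3, since the encoding in the proof of Lemma 3 can be computed and inverted in polynomial time. ■

The theorem does not conflict with Proposition 1, because the patterns, and hence the target operators, depend on $\mathbf I$ and $\mathbf G$.

**Corollary 7** *For all finite $k,e,d$, there are exact reductions from $\mathcal C(k,\infty,d)$ and from $\mathcal C(\infty,e,d)$ to basic STRIPS.*

**Proof.** For the first class, use $\rho\equiv1$. Only conditional changes are charged, so a step has at most $d$ charged atoms. For the second class, use $\rho\equiv0$. A step then has at most $e+d$ charged atoms. In both cases we choose the list size in Theorem 6 so large that every group has one letter. ■

In particular, the class in Proposition 1 has an exact reduction to basic STRIPS. By Theorem 6, so do the instances of Example 2, although one step can make arbitrarily many conditional changes there. The theorem is also useful when changes are rare only on average.

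**Corollary 8** *Fix $e$ and $\varepsilon>0$. Consider $\mathcal S_{\mathcal{LC}}$-instances with $n$ atoms in which every rule with a negative literal as its head is unconditional, and every operator has at most $e$ such rules. These instances can be translated in polynomial time to basic STRIPS so that plans correspond one-to-one and length $T$ grows to at most $(1+\varepsilon)T+\varepsilon n$.*

**Proof.** Along a plan, atoms become false at most $eT$ times, and hence become true at most $n+eT$ times. With $\rho\equiv0$, the new length is at most $T+(n+2eT)/d$. Choose $d\ge\max(1,2e)/\varepsilon$. ■

Finally, the same principle extends to arbitrary formulae.

**Corollary 9** *Every $\mathcal S_{\mathcal{BC}}$-instance can be translated in polynomial time to basic STRIPS so that plans correspond one-to-one and length $T$ grows to at most $T+C+D$. Here $C$ is the total number of conditional changes along the plan, and $D$ is the total number of times that a non-atomic subformula of a precondition or condition changes its truth value.*

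**Proof.** We take connectives to have at most two arguments. List the non-atomic subformulae as $\psi_1,\ldots,\psi_m$, each after its arguments. Represent $\psi_j$ by a new atom $y_j$, initialized to the value of $\psi_j$ in $\mathbf I$. Call $j$ *settled* if $y_j$ equals the connective of $\psi_j$ applied to the atoms representing its arguments. Both this property and its negation are CNFs with at most three literals per clause.

In each original operator, replace the formulae by their representatives and require that all $j$ be settled. For each $j$, add a repair operator that flips $y_j$ and requires that $j$ be the least unsettled index. Add a goal atom that is initially true, is deleted by the repair operators, and is added by the original ones.

No repair is possible before the first original operator, and no plan ends with a repair. Between two original operators, exactly one sequence of repairs is possible. It flips, in increasing order, the $y_j$ whose formulae have changed their values. Now apply Theorem 6 with $\rho\equiv1$, $k=3$, and $h=d=1$. ■

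### 5.5 Trading Effects for Connectives

By Corollary 7, the long effect lists of STRIPS can replace the disjunctions in the CNF preconditions of operators with few effects. We now show that this exchange works at every depth and in both directions.

We will use the following observation. Suppose that each literal of a $q$-normalized formula can be expressed over some new atoms both in CNF and in disjunctive normal form (DNF). Substituting the form whose top connective matches the bottom level of the formula gives a $(q+1)$-normalized formula.

**Theorem 10** *For all fixed $q\ge1$ and $e\ge5$, the classes $\mathcal N_q$ and $\mathcal N_{q+1}^e$ have exact reductions to each other.*

**Proof.** Operators with inconsistent effects occur in no plan, and we remove them.

*From $\mathcal N_{q+1}^e$ to $\mathcal N_q$.* Drop all preconditions and apply the construction of Theorem 6 with $\rho\equiv0$ and $d=e$. Every group of a valid word has one letter. It remains to restore the preconditions.

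Each bottom-level subformula of a precondition is equivalent to a conjunction $\Gamma$ of literals or to the negation of one. By Lemma 5, $\sigma_t\models\Gamma$ is a box on the positions $t-n+1,\ldots,t$. Taking $M>n$, write this box as a pattern $B^\Gamma$ ending at $t+1$, with last component $\bar A$.

In the construction of Lemma 2, introduce and update the atoms $x_{B^\Gamma,\tau}$ as for the other patterns, but do not forbid $B^\Gamma$. By (1), after $t$ letters of a valid word have been read,

$$\sigma_t\models\Gamma\quad\text{iff}\quad x_{B^\Gamma,t+1}\text{ is false}.$$

Now add to $\mathit{read}(a,\tau)$ and $\mathit{last}(a,\tau)$ the precondition of the operator in $a$, with each bottom-level subformula replaced by the appropriate literal on $x_{B^\Gamma,\tau+1}$. The resulting preconditions are $q$-normalized. Every plan still spells a valid word, and a valid word survives iff all original preconditions hold along it.

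*From $\mathcal N_q$ to $\mathcal N_{q+1}^5$.* We store the last $n$ steps in place of the state. A *record* $(r,v,o)$ first sets atom $r$ to $v$ and then writes the effects of $o$. The record $\triangleright$ writes $\mathbf I$. Step $t$ produces a record with $r\equiv t\pmod n$, where $v$ is the value of $r$ before the step.

There are $n$ slots, initially holding $\triangleright$, and the new record replaces the content of slot $r$. An atom $y_{r,a}$ says that slot $r$ holds record $a$. Clock atoms $c_r$, indexed modulo $n$, identify the slot to be replaced next. Initially only $c_1$ is true among them.

The record in slot $p$ always writes atom $p$, and the clock determines the order of the slots by age. Thus a literal $l$ holds in the current source state iff the record in some slot leaves $l$ written and no younger record leaves $\neg l$ written.

The statement that a slot holds a record from a given set is a conjunction of negated $y$-atoms. For each clock value, we therefore have a DNF of polynomial size for $l$. Negating the DNF for $\neg l$ gives a CNF for $l$. By the observation above, each source precondition has a $(q+1)$-normalized translation.

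For each record $a=(r,v,o)$ and each possible content $b$ of slot $r$, introduce an operator that requires $c_r$, $y_{r,b}$, and the translations of "$r$ has value $v$" and of the precondition of $o$. Its effects are $\neg g$, $\neg c_r$, $c_{r+1}$, and, if $a\ne b$, also $\neg y_{r,b}$ and $y_{r,a}$.

If no effect of $o$ is the complement of a goal literal, also introduce a final version of this operator. It additionally requires the translations of those goal literals that are not effects of $o$, and its only effects are $g$ and $\neg c_r$.

The target goal is $g$, which is initially true iff $\mathbf I\models\mathbf G$. At every step, $r$, $v$, and $b$ are forced. A nonempty plan uses a final version at its last step and nowhere else. Hence the reduction is exact. ■

## 6. The Limits of Reductions

We now show that the bounds in Corollary 7 cannot be dropped. Some complexity assumption is needed here: if P = PSPACE, a weak reduction could simply decide the instance. Table 1 gives a preview.

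| Length of conditions | Unconditional effects | Conditional changes | Reduction to basic STRIPS |
|---|---|---|---|
| bounded | unbounded | bounded | exact (Cor. 7) |
| unbounded | bounded | bounded | exact (Cor. 7) |
| unbounded | unbounded | none | not even weak (Theo. 12) |
| one literal | none | unbounded | not even weak (Theo. 12) |

Table 1: Reducibility to basic STRIPS. The negative entries assume W[2] ≠ W[3].

### 6.1 The W-Hierarchy

In **weighted $q$-normalized satisfiability**, we are given a $q$-normalized formula and a parameter $\kappa$. The question is whether the formula has a model with exactly $\kappa$ true variables. For $q\ge2$, this problem is complete for the parameterized class W[$q$] (Downey & Fellows, 1995).

Completeness refers to reductions that take time polynomial in the input size, multiplied by a computable function of the parameter, and that bound the new parameter by a computable function of the old one. The inclusions W[2] ⊆ W[3] ⊆ ⋯ are conjectured to be strict.

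The case $q=1$ of the next lemma is due to Bäckström et al. (2015).

**Lemma 11** *For $q\ge1$, deciding whether an $\mathcal N_q$-instance has a plan of length at most $L$, with parameter $L$, is in W[$q+1$].*

**Proof.** Remove the operators with inconsistent effects and add one that does nothing. Introduce variables $x_{i,o}$ for $1\le i\le L$ and all operators $o$, with the clauses $\bigvee_o x_{i,o}$. Their models of weight $L$ correspond to the operator sequences of length $L$.

Regard $\mathbf I$ as the effect of step 0. A literal holds after step $i$ iff some step $j\le i$ has it as an effect and none of the steps $j+1,\ldots,i$ has its complement. As in the proof of Theorem 10, this gives a DNF and a CNF of polynomial size for each literal.

The precondition of $o$ at step $i$ thus becomes a $(q+1)$-normalized formula. We add $\neg x_{i,o}$ as a disjunct to each of its top-level conjuncts. Conjoining all these formulae with the clauses above and the CNFs for the goal literals gives an equivalent instance of weighted $(q+1)$-normalized satisfiability. ■

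### 6.2 Separation Results

**Theorem 12** *Let $q\ge1$.*

1. *If $\mathcal N_{q+1}$ has a weak reduction to $\mathcal N_q$, then W[$q+2$] = W[$q+1$].*
2. *If $\mathcal C(1,0,\infty)$ has a weak reduction to $\mathcal N_q$, then W[$m$] = W[$q+1$] for all $m>q$.*

**Proof.** Let $\varphi$ be an $m$-normalized formula, and let $\kappa$ be at most its number of variables. We use these variables as atoms, initially false. We add counter atoms $z_0,z_1,\ldots$, of which only $z_0$ is initially true. For $1\le i\le\kappa$ and each variable $x$, an operator requires $z_{i-1}$ and $\neg x$ and has the effects $\neg z_{i-1}$, $z_i$, and $x$. The first $\kappa$ steps of a plan thus choose an assignment of weight $\kappa$.

For the first claim, let $m=q+2$. Add an operator with precondition $z_\kappa\wedge\varphi$ and effects $\neg z_\kappa$ and $z_{\kappa+1}$, and take $z_{\kappa+1}$ as the goal. This instance belongs to $\mathcal N_{q+2}^5$. It is solvable iff $\varphi$ has a model of weight $\kappa$, and all its plans have length $\kappa+1$.

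Apply Theorem 10 and then the assumed weak reduction. The resulting $\mathcal N_q$-instance has a plan of length at most $\gamma(\kappa+1)$ iff $\varphi$ has a model of weight $\kappa$. By Lemma 11, W[$q+2$] ⊆ W[$q+1$].

For the second claim, we evaluate $\varphi$ by conditional effects instead. Introduce an atom $y_\psi$ for each conjunction or disjunction $\psi$ in $\varphi$. It is initially true for conjunctions and false for disjunctions. For a literal $\chi$, let $y_\chi$ stand for $\chi$ itself.

Add $m$ operators, sequenced by the counter, that process the levels of $\varphi$ from the bottom up. For each $\psi$ on its level and each argument $\chi$ of $\psi$, the operator has the rule $\neg y_\chi\Rightarrow\neg y_\psi$ if $\psi$ is a conjunction, and $y_\chi\Rightarrow y_\psi$ otherwise. The goal is $\{z_{\kappa+m},y_\varphi\}$.

Finally, make every unconditional effect conditional on the counter atom that its operator requires. The instance now belongs to $\mathcal C(1,0,\infty)$. It is solvable iff $\varphi$ has a model of weight $\kappa$, and all its plans have length $\kappa+m$. The assumed reduction and Lemma 11 give W[$m$] ⊆ W[$q+1$]. ■

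Since $\mathcal S\subseteq\mathcal N_1$ and $\mathcal N_2\subseteq\mathcal C(\infty,\infty,0)$, the case $q=1$ together with Corollary 7 yields a complete classification.

**Corollary 13** *Assume W[2] ≠ W[3], and let $k,e,d\in\mathbb N\cup\{\infty\}$ with $k\ge1$. The following are equivalent:*

1. *$\mathcal C(k,e,d)$ has an exact reduction to basic STRIPS.*
2. *$\mathcal C(k,e,d)$ has a weak reduction to basic STRIPS.*
3. *$d$ is finite, and at least one of $k$ and $e$ is finite.*

## 7. Summary and Discussion

We asked whether the known obstacles to removing conditional effects and CNF preconditions also apply to efficient translations of entire instances. For complete initial states, we obtained the following answers.

- Testing conjunctive conditions and CNF preconditions need not cost any plan steps. It suffices to pay for the atoms that change.
- CNF preconditions can be removed without changing the number or the lengths of plans, provided that clauses or effect lists have bounded length. Bäckström's conjecture fails in these cases. Without either bound, it holds unless W[2] = W[3].
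- If the W-hierarchy is strict, then $\mathcal N_1,\mathcal N_2,\ldots$ form a strictly increasing chain. Bounding the effect lists by a constant $e\ge5$ moves $\mathcal N_{q+1}$ down by exactly one level.

These results bear on the choice of framework. The positive results of Bäckström (1995) can all be recast as compilation schemes (Nebel, 2000), which suggested that little is lost by hiding the initial state and the goal from the operator translation. Proposition 1 and Corollary 7 show, without any complexity assumption, that this is not so. A proof that a feature cannot be compiled away therefore does not by itself show that a preprocessor must produce large instances or long plans.

The construction also identifies what basic STRIPS can express. Applied to a STRIPS instance with $\rho\equiv1$, the proof of Theorem 6 gives a converse of Lemma 2. Up to polynomial-time translations and length-preserving bijections, the plan sets of basic STRIPS are thus exactly the languages of pattern systems.

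We do not claim that the reductions are practical as they stand. The degrees of the polynomials grow with $k$, $h$, and $d$, and leases force a planner to guess facts about later steps. Whether much smaller reductions exist is open. We have also not treated incomplete initial states, or classified the formalisms with unboundedly many conditional changes by the structure of their dependencies. Example 2 and Theorem 12 show that both outcomes occur among them.
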